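\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[The varextropy order of coherent systems]{Some sharp results about the varextropy order of coherent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goodarzi and Zamini used a coherent system with four components to show that a more dispersed lifetime can have a larger varextropy, by a factor of about $1.16$. We determine how far this counterexample can be improved. Components are independent and identically distributed, with finite varextropy and a density that is positive and continuous on an interval. We prove that the varextropies produced by two component laws are ordered in every coherent system, even up to a constant factor, only if the laws differ by location and scale. For every other dispersively ordered pair, the worst factor over systems with $n$ components has exact order $\sqrt n$, provided that the less dispersed law has a continuously differentiable density and either a decreasing failure rate or an unbounded support with von Mises type tails. If both laws are of the latter kind and the system must have a transitive symmetry group, the exact order is $\sqrt n/\log^3 n$. The proofs rest on lower bounds for the varextropy of an arbitrary coherent system and on constructions that attain their order. These results also hold for the weighted varextropy, with the logarithm of the lifetime in place of the lifetime. As an application, we find the order of the number of components needed to reverse the comparison between exponential and Pareto lifetimes.

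\medskip
\noindent\textbf{Keywords:} Varextropy, Weighted varextropy, Dispersive order, Coherent systems, System signature.
\end{abstract}

\maketitle

\section{Introduction}

Consider a lifetime $X$ with density $f$ and distribution function $F$, and write $\overline F=1-F$. The extropy of \citet{Lad} and the varextropy of \citet{Vas} are the mean and the variance of $-f(X)/2$, that is,
\begin{align}
J(X)=-\frac12\int f^2(x)\,dx,\qquad VJ(X)=\frac14\int f^3(x)\,dx-J^2(X).
\end{align}
For a positive continuous weight $\phi$ on $(0,\infty)$, their weighted forms are
\begin{align}
J_\phi(X)=-\frac12E[\phi(X)f(X)],\qquad VJ_\phi(X)=\frac14\Var[\phi(X)f(X)].
\end{align}
The weight $\phi=1$ gives $VJ$, and $\phi(x)=x$ gives the weighted varextropy $VJ^w$. The history of the weighted measures is reviewed by \citet{GZ}.

Let $T^X$ and $T^Y$ be the lifetimes of one coherent system built from independent copies of $X$ and of $Y$, respectively. If $X$ is smaller than $Y$ in the dispersive order, then the same holds for $T^X$ and $T^Y$, and $J(T^X)\le J(T^Y)$; see \citet{Qiu} for the extropy of systems. \citet{Vas} stated that varextropy is also monotone in the dispersive order, which would give $VJ(T^Y)\le VJ(T^X)$. Recently, \citet[Example 2.10]{GZ} disproved this statement. For a system with four components, with exponential $X$ and log-logistic $Y$, they reported $VJ(T^X)=0.03659$ and $VJ(T^Y)=0.04252$. For a Pareto law $Y$ in the same system, they found that the claimed inequality does hold.

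Their example leaves two questions. Does the inequality hold in all systems for some smaller class of pairs, perhaps including the Pareto pair? When it fails, how large can $VJ(T^Y)/VJ(T^X)$ be? We know of no earlier answer to either question.

For the regular laws of Definition \ref{d2}, Theorem \ref{rigid} shows that only a change of location and scale preserves the inequality in all systems, even if a constant factor is allowed. Under a shape or tail condition on a smooth $X$, Theorem \ref{main} shows that for every other dispersively ordered pair the worst ratio with $n$ components has order $\sqrt n$. When both laws satisfy the tail condition, Theorem \ref{sym} gives the order $\sqrt n/\log^3n$ for transitive systems. The upper bound $\sqrt n$ comes from the inequality $VJ(T^X)\ge cJ^2(T^X)/\sqrt n$, which holds for every structure under either condition (Theorems \ref{lowA} and \ref{lowB}).

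Our constructions use lexicographic families of cut sets. \citet{DD} used such families, through the Kruskal--Katona theorem, to characterize signatures. The growth rates $1/n$ and $(\log n)/n$ that appear in Proposition \ref{design} are familiar from the study of shadows of set families; see \citet{OW}. \citet{AS} showed that every distribution is a weak limit of rescaled lifetimes of monotone systems, including rotation invariant ones. Weak convergence does not control varextropy, so we need to approximate the density, and with the optimal rate.

We now fix the notation and recall the results that will be used. A system of order $n$ is described by its cut sets, the subsets of $\{1,\dots,n\}$ whose failure causes system failure. Every superset of a cut set is a cut set. The system is \emph{coherent} if each component belongs to a minimal cut set. It is \emph{transitive} if its cut sets are invariant under a transitive group of permutations, so that all components play the same role. The signature is given by $s_i=P(T^X=X_{i:n})$. By \citet{Sam}, the variable $V=F(T^X)$ has the density
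\begin{align}\label{g}
g(u)=n\sum_{i=1}^ns_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i},\qquad 0<u<1.
\end{align}
This density does not depend on $F$, and $0<g\le n$. Let $q$ be its distribution function.

\begin{theorem}\label{known}
(a) \citep{MS,BES} For every coherent system and $0<u<1$,
\[u(1-u)q'(u)\ge q(u)(1-q(u)).\]
(b) (\citealp{Tal,FK}; see also \citealp{Ros}) There is an absolute constant $c_0>0$ such that, for every transitive coherent system of order $n$ and $0<u<1$,
\[u(1-u)q'(u)\ge\frac{c_0\log n}{\log\frac1{u(1-u)}}\,q(u)(1-q(u)).\]
\end{theorem}

\begin{definition}
Let $X$ and $Y$ have distribution functions $F$ and $G$.
\begin{enumerate}
\item $X\le_{disp}Y$ (dispersive order) if $G^{-1}-F^{-1}$ is nondecreasing.
\item $X\le_*Y$ (star order) if $G^{-1}/F^{-1}$ is nondecreasing.
\item $X\le_{VJ}Y$ if $VJ(X)\le VJ(Y)$, and $X\le_{VJ^w}Y$ if $VJ^w(X)\le VJ^w(Y)$.
\end{enumerate}
\end{definition}

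\begin{definition}\label{d2}
Fix the weight $\phi$. We call $X$ \emph{regular} if $f$ is positive and continuous on an open subinterval of $(0,\infty)$, vanishes elsewhere, and satisfies $\int\phi^2f^3<\infty$. Its \emph{profile} is
\[a(u)=\phi(F^{-1}(u))\,f(F^{-1}(u)),\qquad 0<u<1,\]
which is then positive, continuous and square integrable. A regular $X$ is \emph{smooth} if $a$ is continuously differentiable.
\end{definition}

Below, $c$ and $C$ are positive constants whose values may change. They may depend on the weight and the component laws, but never on $n$ or on the system. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$ for all large $n$, and $\sd$ denotes the standard deviation.

\section{Weighted varextropy of coherent systems}

In this section we find how small the weighted varextropy of a system can be, relative to its squared weighted extropy. Let $X$ be regular. The density of $T^X$ is $g(F(x))f(x)$, so
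\begin{align}\label{rep}
J_\phi(T^X)=-\frac12E[a(V)g(V)],\qquad VJ_\phi(T^X)=\frac14\Var[a(V)g(V)].
\end{align}
It is convenient to use the log-odds scale. Put $Z=\log\frac V{1-V}$ and, with $u=u(z)=e^z/(1+e^z)$,
\[h(z)=u(1-u)g(u),\qquad \lambda(z)=\frac{a(u)}{u(1-u)},\qquad w(z)=\frac{\lambda(z)h(z)}{2|J_\phi(T^X)|}.\]
Then $h$ is the density of $Z$, and it tends to $0$ at $\pm\infty$. Let $H$ be its distribution function. By \eqref{rep}, $E[w(Z)]=1$ and
\begin{align}\label{Delta}
\Delta:=\frac{VJ_\phi(T^X)}{J_\phi^2(T^X)}=\int_{-\infty}^{+\infty}(w(z)-1)^2h(z)\,dz.
\end{align}
We shall use one of the following assumptions on $X$.
\begin{description}
\item[(C1)] The function $\lambda$ is monotone. Equivalently, $\phi f/(F\overline F)$ is monotone on the support.
\item[(C2)] $X$ is smooth, $\inf a=0$, and $u(1-u)a'(u)/a(u)$ has finite limits at $0$ and at $1$.
\end{description}

\begin{exmp}
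For $\phi=1$, every regular law with decreasing failure rate (DFR) satisfies (C1), since $f/\overline F$ and $1/F$ are both nonincreasing. The expression in (C2) is then $F\overline Ff'/f^2$. The existence of its limits is a von Mises type condition, related to the tail exponents of \citet{Par}. For $\phi(x)=x$ the expression is $F\overline F\,(f'/f^2+1/(xf))$. For both weights, $\inf a=0$ whenever the support is unbounded, because then $\int_0^1du/a(u)=\infty$. Hence the gamma, Weibull, lognormal, log-logistic and type II Pareto laws satisfy (C2) for both weights, whenever $\int\phi^2f^3<\infty$.
\end{exmp}

\begin{proposition}\label{basic}
For every coherent system of order $n$ and all real $z$,
\begin{align}
h(z)&\ge H(z)(1-H(z)),\label{ms}\\
(\log h)''(z)&\ge-(n+1)\min\{1/4,\ e^{-|z|}\}.\label{convex}
\end{align}
Moreover, the function $\zeta=\log\frac H{1-H}$ satisfies $\zeta'\ge1$, and $\zeta(Z)$ has the standard logistic distribution.
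\end{proposition}

\begin{proof}
Inequality \eqref{ms} is Theorem \ref{known}(a), and it says that $\zeta'\ge1$. The variable $H(Z)$ is uniform, so $\zeta(Z)$ is logistic. By \eqref{g},
\[h(z)=(1+e^z)^{-(n+1)}\sum_{i=1}^nns_i\binom{n-1}{i-1}e^{iz}.\]
The sum is log-convex, so $(\log h)''\ge-(n+1)u(1-u)$. Finally, $u(1-u)=(2+e^z+e^{-z})^{-1}$.
\end{proof}

Both lower bounds use the same idea. If $\Delta$ is small, then $w(Z)$ is usually near $1$. Our assumptions force $w$ to cross the level $1/2$ at a point where $h$ is not small. By \eqref{convex}, $w$ must then stay away from $1$ on a set of probability at least $cn^{-1/2}$.

\begin{theorem}\label{lowA}
If $X$ is regular and satisfies (C1), then for every coherent system of order $n$,
\begin{align}
VJ_\phi(T^X)\ge\frac{J_\phi^2(T^X)}{60\sqrt{n+1}}.
\end{align}
\end{theorem}

\begin{proof}
Relations \eqref{Delta}--\eqref{convex} are unchanged if $Z$ is replaced by $-Z$, so we may assume that $\lambda$ is nonincreasing. We may also assume that $\Delta\le1/40$.

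The function $w$ is continuous, is at least $1$ somewhere, and tends to $0$ at $+\infty$. Let $z_0$ be the largest solution of $w(z)=1/2$, and put $h_0=h(z_0)$. Then
\begin{align}\label{sides}
w(z)<\frac12\quad(z>z_0),\qquad w(z)\ge\frac{h(z)}{2h_0}\quad(z\le z_0).
\end{align}
Chebyshev's inequality gives $1-H(z_0)\le4\Delta\le1/10$. By \eqref{ms} and \eqref{sides},
\[1=E[w(Z)]\ge\frac1{2h_0}\int_{-\infty}^{z_0}h^2(z)\,dz\ge\frac1{2h_0}\int_0^{9/10}p(1-p)\,dp=\frac{0.081}{h_0}.\]
Thus $h_0\ge0.081$.

Fix $t>0$, write $h(z_0-t)=2h_0y$, and put $k(t)=e^{-(n+1)t^2/4}$. By \eqref{convex}, $h(z_0+t)h(z_0-t)\ge k(t)h_0^2$, so that $h(z_0+t)\ge k(t)h_0/(2y)$. By \eqref{sides}, $w(z_0-t)\ge y$ and $w(z_0+t)<1/2$. Let $v=\max\{y-1,0\}$. The values of the integrand of \eqref{Delta} at $z_0-t$ and $z_0+t$ add up to at least
\[2h_0yv^2+\frac{k(t)h_0}{8y}\ge k(t)h_0\Big(2v^2+\frac{1-v}8\Big)\ge\frac{63}{512}\,k(t)h_0.\]
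Integrating over $t>0$, we obtain
\[\Delta\ge\frac{63}{512}\cdot0.081\cdot\sqrt{\frac\pi{n+1}}>\frac1{60\sqrt{n+1}}.\qedhere\]
\end{proof}

The next theorem removes the monotonicity. Its second assertion will be needed for transitive systems.

\begin{theorem}\label{lowB}
If $X$ satisfies (C2), then for every coherent system of order $n$,
\begin{align}\label{lb}
VJ_\phi(T^X)\ge\frac c{\sqrt n}\,J_\phi^2(T^X).
\end{align}
More precisely, if $\Delta\le1/16$, there is a point $z_1$ with $1/4\le H(z_1)\le3/4$ such that
\begin{align}\label{local}
\Delta\ge c\,h(z_1)\,e^{|z_1|/2}\,n^{-1/2}.
\end{align}
\end{theorem}

\begin{proof}
Let $\ell=\log\lambda$. Its derivative $\ell'(z)=u(1-u)a'(u)/a(u)-(1-2u)$ is continuous and has finite limits at $\pm\infty$. Hence $|\ell'|\le\Lambda$ for some $\Lambda$. Put $B=\Lambda+\log48$.

\emph{Step 1.} We claim that there is a constant $L$, depending only on $a$, such that for every real $z$
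\begin{align}\label{escape}
\ell(z+t)-\ell(z)<|t|-B\quad\text{for some }|t|\le L.
\end{align}
As $z\to+\infty$, the left side tends to $t\,\ell'(+\infty)$, which is nonpositive for one of the choices $t=\pm(B+1)$. The same applies at $-\infty$. Hence one of these two choices works for each $z$ outside some interval $[-z^*,z^*]$. Next, $\ell(y)-|y|\le\log(4a(u(y)))$ and $\inf a=0$. We can therefore choose $y$ with
\[\ell(y)-|y|<\min_{|z|\le z^*}\big(\ell(z)-|z|\big)-B.\]
For $|z|\le z^*$, the choice $t=y-z$ works, since $|y|-|z|\le|t|$.

\emph{Step 2.} If $\Delta>1/16$, then \eqref{lb} is clear, so assume $\Delta\le1/16$. Then $P(|w(Z)-1|\ge1/2)\le1/4$. Hence there is $z_1$ with $1/4\le H(z_1)\le3/4$ and $1/2<w(z_1)<3/2$. By \eqref{ms}, $h(z_1)\ge3/16$. By the definition of $w$,
\begin{align}\label{hw}
h(z)\ge\frac23\,h(z_1)\,e^{\ell(z_1)-\ell(z)}\,w(z)\quad\text{for all }z.
\end{align}
Since $\zeta'\ge1$ and $|\zeta(z_1)|\le\log3$, both $1-H(z_1+s)$ and $H(z_1-s)$ are at most $3e^{-s}$ for $s\ge0$.

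Suppose that $w>1/2$ throughout $[z_1-L-1,z_1+L+1]$, and take $t$ as in \eqref{escape} for $z=z_1$. Integrate \eqref{hw} over the unit interval that starts at $z_1+t$ and points away from $z_1$. This gives
\[3e^{-|t|}\ge\frac1{16}\,e^{\ell(z_1)-\ell(z_1+t)-\Lambda}>\frac1{16}\,e^{B-\Lambda-|t|}=3e^{-|t|},\]
a contradiction. So $w(z_0)=1/2$ for some $z_0$ with $|z_0-z_1|\le L+1$.

\emph{Step 3.} Put $n_1=ne^{-|z_1|}$. Since $g\le n$, we have $n_1\ge h(z_1)\ge3/16$. Let $U=[z_0-1,z_0+1]$. By \eqref{convex}, $(\log h)''\ge-Cn_1$ on $U$. Hence, whenever $t>0$ and $z\pm t\in U$,
\begin{align}\label{three}
w(z+t)w(z-t)\ge e^{-Cn_1t^2-2\Lambda t}\,w^2(z).
\end{align}
Let $\tau=c_1n_1^{-1/2}$. As $n_1\ge3/16$, we can fix $c_1>0$, depending only on $a$, so that $\tau\le1/2$ and the exponential in \eqref{three} is at least $0.81$ for $0<t\le\tau$.

Fix such a $t$. By \eqref{three} at $z_0$, there is a sign $j=\pm1$ with $w(z_0+jt)\ge0.45$. If $w(z_0+jt)>0.9$, then \eqref{three} at $z_0+jt$ gives $w(z_0+2jt)\ge2(0.81)^2>1.3$. In either case, the function $\psi=w(w-1)^2$ is at least $0.004$ at one of the four points $z_0\pm t$, $z_0\pm2t$. Adding its four values and integrating over $0<t\le\tau$, we get
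\[\frac32\int_U\psi(z)\,dz\ge0.004\,\tau.\]
By \eqref{hw}, $h\ge c\,h(z_1)w$ on $U$. Therefore $\Delta\ge c\,h(z_1)\tau$, which is \eqref{local}. Since $h(z_1)\ge3/16$, \eqref{lb} follows.
\end{proof}

We turn to systems that attain these orders. Many probability vectors are not signatures of coherent systems. The next proposition shows that, on an interior interval of indices, the signature can be prescribed almost exactly if its entries are not too small.

\begin{proposition}\label{design}
Let $0<\eta<1/2$, and let $n$ be sufficiently large in terms of $\eta$. Let $\Gamma$ be either the trivial group or the group of cyclic shifts of $\{1,\dots,n\}$. Suppose that the probability vector $(\sigma_1,\dots,\sigma_n)$ vanishes outside $i_0\le i\le i_1$, where $\eta n\le i_0\le i_1\le(1-\eta)n$, and that
\begin{align}\label{steep}
\sigma_i\ge\frac{5+2\log|\Gamma|}{\eta n},\qquad i_0\le i\le i_1.
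\end{align}
Then there is a $\Gamma$-invariant coherent system of order $n$ whose signature satisfies $|s_i-\sigma_i|\le n^{-3}$ for all $i$.
\end{proposition}

\begin{proof}
Write each set as an increasing list, and order the sets of size $k$ by the dictionary order $\preceq$. The \emph{density} of a family of $k$-sets is its size divided by $\binom nk$. Its \emph{shadow} is the family of $(k+1)$-sets that contain one of its members. Call a family \emph{initial} if it consists of all images under $\Gamma$ of the members of an initial segment for $\preceq$. The initial families of $k$-sets form a chain, and consecutive ones differ by at most $n$ sets.

For a $(k+1)$-set $S$, let $S^-$ be $S$ without its largest element. Then $S^-$ is the first $k$-subset of $S$, and the map $S\mapsto S^-$ preserves $\preceq$. Hence the shadow of an initial segment is an initial segment, and the shadow of an initial family is an initial family.

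Let $p_k=\sigma_1+\dots+\sigma_k$. Let $\mathcal K_k$ be the smallest initial family of $k$-sets whose density $P_k$ is at least $p_k$. It is empty for $k<i_0$ and complete for $k\ge i_1$. For large $n$ we have $\binom nk\ge n^4$ when $i_0\le k\le i_1$, so
\begin{align}\label{round}
0\le P_k-p_k\le n^{-3}\quad\text{for all }k.
\end{align}

We show that the shadow of $\mathcal K_k$ lies in $\mathcal K_{k+1}$. Only the case $i_0\le k<i_1$ needs proof. Let $A$ be the last set of an initial segment that generates $\mathcal K_k$. Choose a $(k+1)$-set $S$ uniformly, and delete a uniformly chosen element $x$ to obtain $S'$. Then $S'$ is a uniform $k$-set. Let $M$ be the largest $j\in\{0,\dots,k\}$ such that some image of $S$ under $\Gamma$ contains the $j$ smallest elements of $A$.

Suppose that $S$ is in the shadow of $\mathcal K_k$, and choose $\gamma\in\Gamma$, depending only on $S$, with $(\gamma S)^-\preceq A$. If $\gamma x$ is not among the $M+1$ smallest elements of $\gamma S$, then $M+1\le k$, and the lists $\gamma S'$ and $(\gamma S)^-$ have the same first $M+1$ entries. By the definition of $M$, these are not the first $M+1$ entries of $A$. Hence $\gamma S'\preceq A$ and $S'\in\mathcal K_k$. It follows that the density of the shadow is at most $P_k+E(M+1)/(k+1)$.

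Put $v=(k+1)/n$. A fixed $j$-set lies in $S$ with probability at most $v^j$, so $P(M\ge j)\le\min\{1,|\Gamma|v^j\}$. Splitting the sum over $j\ge0$ at $\lceil(\log|\Gamma|)/(1-v)\rceil$, we get $E(M+1)\le(2+\log|\Gamma|)/(1-v)$. Since $v(1-v)\ge\eta/2$, the density of the shadow is at most
\[p_k+n^{-3}+\frac{4+2\log|\Gamma|}{\eta n}\le p_{k+1}.\]
The shadow is an initial family, so it is contained in $\mathcal K_{k+1}$.

Thus $\bigcup_k\mathcal K_k$ is the family of cut sets of a $\Gamma$-invariant system. The first $k$ components to fail form a uniform $k$-set, so $s_1+\dots+s_k=P_k$. The bound on $|s_i-\sigma_i|$ now follows from \eqref{round}. Finally, a segment generating $\mathcal K_{i_0}$ has at least $\sigma_{i_0}\binom n{i_0}/n\ge n$ members. It therefore contains all the sets $\{1,\dots,i_0-1,j\}$ with $j\ge i_0$. These are minimal cut sets and they cover all components, so the system is coherent.
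\end{proof}

By \eqref{rep}, the weighted varextropy is small when $g$ is nearly proportional to $1/a$ on the set where $V$ is concentrated. For an interval $I=[u_0-\delta,u_0+\delta]\subset(0,1)$, we therefore take as our target the density
\[g_I(u)=\frac{m_I}{a(u)}\,1_I(u),\qquad m_I=\Big(\int_I\frac{du}{a(u)}\Big)^{-1}.\]
For a sequence of systems indexed by their order $n$, we write $g_n$, $V_n$ and $T_n^X$ for $g$, $V$ and $T^X$.

\begin{theorem}\label{flat}
Let $X$ be regular and fix $0<u_0<1$.
\begin{itemize}
\item[(a)] For every sufficiently small fixed $\delta$, there are coherent systems of all large orders $n$ such that the densities $g_n$ are uniformly bounded and $g_n\to g_I$ almost everywhere. If $X$ is smooth, then also $VJ_\phi(T_n^X)\le Cn^{-1/2}$.
\item[(b)] Let $X$ be smooth and $\delta=\delta_0/\log n$, where $\delta_0>0$ is sufficiently small. Then there are transitive coherent systems of all large orders $n$ such that $\int_0^1|g_n-g_I|\to0$ and $VJ_\phi(T_n^X)\le Cn^{-1/2}\log^3n$.
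\end{itemize}
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $2\eta<u_0<1-2\eta$, and consider only intervals $I\subset[2\eta,1-2\eta]$. In this proof the constants do not depend on $\delta$. On $[\eta,1-\eta]$ the profile lies between two positive constants, so
\begin{align}\label{size}
c/\delta\le m_I\le C/\delta,\qquad c/\delta\le g_I\le C/\delta\ \text{ on }I.
\end{align}
If $X$ is smooth, then also $|g_I'|\le C/\delta$ in the interior of $I$. Put
\[\nu_n=\frac1n\sum_{i=1}^ng_I\Big(\frac{i-1}{n-1}\Big),\qquad\sigma_i=\frac1{n\nu_n}\,g_I\Big(\frac{i-1}{n-1}\Big).\]
The number $\nu_n$ is a Riemann sum of $g_I$, so $\nu_n\to1$ in case (a). In case (b), $g_I$ has total variation at most $C/\delta$, so $|\nu_n-1|\le C/(n\delta)\to0$.

For large $n$, the nonzero $\sigma_i$ are at least $c/(n\delta)$, and their indices form an interval in $[\eta n,(1-\eta)n]$. Thus \eqref{steep} holds for the trivial group in case (a), and for the cyclic group in case (b). Take the systems of Proposition \ref{design}. By \eqref{g}, uniformly in $u$,
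\begin{align}\label{bern}
g_n(u)=\nu_n^{-1}E[g_I(\xi_u)]+O(n^{-2}),
\end{align}
where $(n-1)\xi_u$ is binomial with parameters $n-1$ and $u$. Note that $E(\xi_u-u)^2\le1/n$. Hence $g_n\le C/\delta$, and in case (a) we have $g_n(u)\to g_I(u)$ at every continuity point of $g_I$.

Now let $X$ be smooth. Let $d(u)$ be the distance from $u$ to the nearer endpoint of $I$, and put $\varepsilon(u)=\min\{1,1/(nd^2(u))\}$. Then $\varepsilon\ge1/n$ and $\int_0^1\varepsilon\le8n^{-1/2}$. Outside an event of probability at most $\varepsilon(u)$, the points $\xi_u$ and $u$ are both in $I$ or both outside $I$. So \eqref{bern} gives
\begin{align}\label{error}
|g_n(u)-\nu_n^{-1}g_I(u)|\le C\delta^{-1}\big(\varepsilon(u)+n^{-1/2}1_I(u)\big).
\end{align}
This proves that $\int_0^1|g_n-g_I|\to0$. By \eqref{rep},
\[4VJ_\phi(T_n^X)\le\int_0^1\big(a(u)g_n(u)-m_I/\nu_n\big)^2g_n(u)\,du.\]
On $I$, the integrand equals $a^2(g_n-g_I/\nu_n)^2g_n$, which is at most $C\delta^{-3}\varepsilon$ by \eqref{error}. Outside $I$ we have $g_n\le C\varepsilon/\delta$, so the integrand is at most $C\delta^{-3}(1+a^2)\varepsilon$. The profile $a$ is bounded on $[\eta,1-\eta]$. On the rest of $(0,1)$ we have $\varepsilon\le1/(n\eta^2)$, and $a^2$ is integrable. Therefore
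\[VJ_\phi(T_n^X)\le C\delta^{-3}n^{-1/2},\]
which gives both rates.
\end{proof}

Let $Y$ be any regular lifetime, with profile $b$, and let $V_I$ have density $g_I$. For the systems built for $X$ in Theorem \ref{flat}(a), dominated convergence in \eqref{rep} gives
\begin{align}\label{limit}
J_\phi(T_n^X)\to-\frac{m_I}2,\qquad VJ_\phi(T_n^X)\to0,\qquad VJ_\phi(T_n^Y)\to\frac{m_I^2}4\Var\Big[\frac{b(V_I)}{a(V_I)}\Big].
\end{align}

\begin{corollary}
Let $X$ be smooth and satisfy (C1) or (C2). With minima taken over the coherent systems of order $n$,
\[\min\frac{VJ_\phi(T^X)}{J_\phi^2(T^X)}\asymp n^{-1/2}.\]
If also $\inf\lambda>0$, then $\min VJ_\phi(T^X)\asymp n^{-1/2}$. In particular, this is the order of the least varextropy with exponential components, and of the least $VJ^w$ with Weibull components.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{flat}(a) and \eqref{limit}. The lower bounds follow from Theorems \ref{lowA} and \ref{lowB}, since \eqref{ms} gives $2|J_\phi(T^X)|=\int\lambda h^2\ge(\inf\lambda)/6$. In the two special cases, $\lambda$ is a constant multiple of $1/u$ and of $-u^{-1}\log(1-u)$, respectively. Both functions are monotone and at least $1$.
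\end{proof}

\section{Stochastic comparisons}

In this section, $X$ and $Y$ are regular, with profiles $a$ and $b$, and $\rho=b/a$. For $\phi=1$ we have $1/a=(F^{-1})'$, and for $\phi(x)=x$ we have $1/a=(\log F^{-1})'$. This gives the following equivalences, where $\theta>0$ and $d$ denotes some constant.
\[
\begin{array}{c|c|c}
\text{weight}&\rho\le1&\rho\equiv1/\theta\\ \hline
\phi=1&X\le_{disp}Y&Y=_{st}\theta X+d\\
\phi(x)=x&X\le_*Y&Y=_{st}dX^\theta
\end{array}
\]
Here $=_{st}$ means equality in distribution. We first identify the pairs that can be compared in all systems.

\begin{theorem}\label{rigid}
Let $X$ and $Y$ be regular. There is a finite $K$ such that
\[VJ_\phi(T^Y)\le K\,VJ_\phi(T^X)\]
for all coherent systems if and only if $\rho$ is constant.
\end{theorem}

\begin{proof}
If $\rho$ is constant, then $VJ_\phi(T^Y)=\rho^2VJ_\phi(T^X)$ by \eqref{rep}. Otherwise, since $(0,1)$ is connected, there is a point $u_0$ such that $\rho$ is not constant on any neighbourhood of $u_0$. Apply Theorem \ref{flat}(a) at this point. The function $\rho$ is continuous and $g_I>0$ on $I$, so $\Var[\rho(V_I)]>0$. By \eqref{limit}, $VJ_\phi(T_n^X)$ tends to zero, while $VJ_\phi(T_n^Y)$ has a positive limit.
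\end{proof}

\begin{corollary}
Let $X$ and $Y$ be regular for the weight concerned.
\begin{itemize}
\item[(a)] $T^Y\le_{VJ}T^X$ for all coherent systems if and only if $Y=_{st}\theta X+d$ for some $\theta\ge1$ and some real $d$.
\item[(b)] $T^Y\le_{VJ^w}T^X$ for all coherent systems if and only if $Y=_{st}dX^\theta$ for some $\theta\ge1$ and $d>0$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{rigid}, we only need to consider $\rho\equiv1/\theta$, and then $VJ_\phi(T^Y)=\theta^{-2}VJ_\phi(T^X)$. The functions $a(u)$ and $2u\,a(u)$ cannot both be constant. So $VJ_\phi(T^X)>0$ for a single component or for two components in parallel, and the order holds in all systems exactly when $\theta\ge1$.
\end{proof}

Thus no strengthening of the dispersive order restores the varextropy comparison in all systems, apart from a change of location and scale. We next measure the size of the failure.

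\begin{proposition}\label{triangle}
If $\rho\le\kappa$, then for every coherent system,
\begin{align}\label{tri}
\Big|\sqrt{VJ_\phi(T^Y)}-|J_\phi(T^X)|\,\sd[\rho(V)]\Big|\le\kappa\sqrt{VJ_\phi(T^X)}.
\end{align}
\end{proposition}

\begin{proof}
Let $W=a(V)g(V)$. Then $b(V)g(V)=\rho(V)EW+\rho(V)(W-EW)$, and the last term has standard deviation at most $\kappa\sd(W)$. The triangle inequality for standard deviations and \eqref{rep} give the result.
\end{proof}

\begin{definition}
Let $R_n(X,Y)$ be the maximum of $VJ_\phi(T^Y)/VJ_\phi(T^X)$ over all coherent systems of order $n$. Let $R_n^{tr}(X,Y)$ be the maximum over the transitive ones.
\end{definition}

Under (C1) or (C2) the denominators are positive, by Theorems \ref{lowA} and \ref{lowB}.

\begin{theorem}\label{main}
Let $X$ be smooth and satisfy (C1) or (C2). Let $Y$ be regular, and suppose that $\rho\le1$ and that $\rho$ is not constant. Then
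\begin{align}
R_n(X,Y)\asymp\sqrt n.
\end{align}
\end{theorem}

\begin{proof}
Since $0<\rho\le1$, we have $\sd[\rho(V)]\le1/2$. By \eqref{tri},
\begin{align}\label{ratio}
\frac{VJ_\phi(T^Y)}{VJ_\phi(T^X)}\le\Big(1+\frac{\sd[\rho(V)]}{\sqrt\Delta}\Big)^2\le\Big(1+\frac1{2\sqrt\Delta}\Big)^2.
\end{align}
Theorems \ref{lowA} and \ref{lowB} give $R_n(X,Y)\le C\sqrt n$. For the reverse bound, take the systems in the proof of Theorem \ref{rigid}. They satisfy $VJ_\phi(T_n^Y)\ge c$ for large $n$, and $VJ_\phi(T_n^X)\le Cn^{-1/2}$ by Theorem \ref{flat}(a).
\end{proof}

For DFR components we obtain a corrected form of the statement of \citet{Vas}, with a universal constant.

\begin{corollary}
Let $X$ and $Y$ be regular for $\phi=1$. If $X$ is DFR and $X\le_{disp}Y$, then for every coherent system of order $n$,
\[VJ(T^Y)\le24\sqrt{n+1}\ VJ(T^X).\]
If $X$ is also smooth, the order $\sqrt n$ is best possible for each such $Y$ outside the location-scale family of $X$.
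\end{corollary}

\begin{proof}
Inequality \eqref{ratio} does not use smoothness. By Theorem \ref{lowA}, its right side is at most $(1+\sqrt{15}\,(n+1)^{1/4})^2\le24\sqrt{n+1}$. The last assertion is Theorem \ref{main}.
\end{proof}

\begin{remark}
The requirement $\inf a=0$ cannot be dropped from (C2). Let $\phi=1$, let $X$ be uniform on $(0,1)$, so that $a\equiv1$, and let $T^X=\min\{X_1,\max(X_2,\dots,X_n)\}$ with $n\ge3$. Then $g(u)=1+(n-1)u^{n-2}-nu^{n-1}\le2$, and
\[4VJ(T^X)\le2\int_0^1(g(u)-1)^2du=\frac{2(n-1)}{(2n-1)(2n-3)}.\]
Also $g\to1$ on $(0,1)$, so $J(T^X)\to-1/2$ and $VJ(T^Y)\to VJ(Y)$. Hence \eqref{lb} fails, and $R_n(X,Y)\ge cn$ for large $n$ whenever $Y$ is regular and not uniform.
\end{remark}

The lexicographic systems of Theorem \ref{flat}(a) give a special role to their first few components. The next result shows that forbidding such asymmetry reduces the failure by exactly three logarithmic factors.

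\begin{theorem}\label{sym}
Let $X$ and $Y$ both satisfy (C2), and suppose that $\rho\le1$ and that $\rho$ is not constant. Then
\begin{align}
R_n^{tr}(X,Y)\asymp\frac{\sqrt n}{\log^3n}.
\end{align}
\end{theorem}

\begin{proof}
For the upper bound, consider a transitive system of order $n\ge2$. If $\Delta>1/16$, the ratio in \eqref{ratio} is at most $9$. Otherwise, let $z_1$ be as in Theorem \ref{lowB}. Since $\log\frac1{u(1-u)}\le|z|+\log4$, Theorem \ref{known}(b) gives
\begin{align}\label{sharp}
\zeta'(z)=\frac{h(z)}{H(z)(1-H(z))}\ge\frac{c\log n}{1+|z|}.
\end{align}
Using this at $z_1$ in \eqref{local}, we obtain
\begin{align}\label{Dsym}
\Delta\ge\frac{c\,e^{|z_1|/2}\log n}{(1+|z_1|)\sqrt n}.
\end{align}

Put $D=|\zeta(Z)-\zeta(z_1)|$. Since $\zeta(Z)$ is logistic and $|\zeta(z_1)|\le\log3$, we have $ED^4\le C$. As $\zeta'\ge1$, we have $|Z-z_1|\le D$, so every point between $z_1$ and $Z$ has modulus at most $|z_1|+D$. Integrating \eqref{sharp} between these two points gives
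\[|Z-z_1|\le\frac{C\,D\,(1+|z_1|+D)}{\log n}.\]
Hence $\sd(Z)\le C(1+|z_1|)/\log n$. The derivative of $z\mapsto\rho(u(z))$ is $\rho\,u(1-u)(b'/b-a'/a)$, which is bounded by (C2). Therefore $\sd[\rho(V)]\le C\sd(Z)$, and \eqref{Dsym} gives
\[\frac{\Var[\rho(V)]}\Delta\le C(1+|z_1|)^3e^{-|z_1|/2}\,\frac{\sqrt n}{\log^3n}\le\frac{C\sqrt n}{\log^3n}.\]
The upper bound follows from \eqref{ratio}.

For the lower bound, choose $u_0$ with $\rho'(u_0)\ne0$, and take the systems of Theorem \ref{flat}(b). By \eqref{size} and $\int|g_n-g_I|\to0$, for large $n$ the variable $V_n$ falls in each of the two outer quarters of $I$ with probability at least $c$. The values of $\rho$ on one of these quarters differ from those on the other by at least $c\delta$. So $\sd[\rho(V_n)]\ge c\delta$. By the Cauchy--Schwarz inequality,
\[2|J_\phi(T_n^X)|\ge\int_Ia\,g_n^2\ge\frac c\delta\Big(\int_Ig_n\Big)^2\ge\frac c\delta.\]
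Since $VJ_\phi(T_n^X)\le Cn^{-1/2}\log^3n\to0$, inequality \eqref{tri} gives $VJ_\phi(T_n^Y)\ge c$ for large $n$. Dividing these two bounds completes the proof.
\end{proof}

\section{Application}

We return to the two pairs of \citet[Example 2.10]{GZ}. Here $\phi=1$.

\begin{exmp}
Their exponential, log-logistic and Pareto components have the profiles
\[a(u)=2(1-u),\qquad b_1(u)=4\sqrt{u(1-u)^3},\qquad b_2(u)=\frac53(1-u)^{6/5}.\]
All three satisfy (C2). The ratios $b_1/a=2\sqrt{u(1-u)}$ and $b_2/a=\frac56(1-u)^{1/5}$ are at most $1$ and are not constant. Thus, for both pairs, $R_n\asymp\sqrt n$ and $R_n^{tr}\asymp\sqrt n/\log^3n$. In particular, the Pareto pair, which satisfied the claimed inequality in their system, violates it by an arbitrarily large factor in other systems.
\end{exmp}

A pair that is close to a location-scale pair may need a large system before the order fails. To quantify this, let $X$ be exponential with rate $\beta$, fix $0<\kappa<1$, and let $Y_\alpha$ have the type II Pareto survival function $(1+\kappa\beta x/\alpha)^{-\alpha}$, $x>0$. Then
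\[\rho(u)=\kappa(1-u)^{1/\alpha},\]
so $X\le_{disp}Y_\alpha$. The Pareto pair above has $\beta=2$, $\kappa=5/6$ and $\alpha=5$. As $\alpha\to\infty$, $Y_\alpha$ converges in distribution to $X/\kappa$. Let $N(\alpha)$ be the least order of a coherent system with $VJ(T^{Y_\alpha})>VJ(T^X)$.

\begin{theorem}
There is a constant $C$, not depending on $\alpha$, such that for all $\alpha\ge1$,
\[\frac{(1-\kappa)^4}{400\,\pi^4\kappa^4}\,\alpha^4-1<N(\alpha)\le C\alpha^4.\]
\end{theorem}

\begin{proof}
The function $\rho(u(z))=\kappa(1+e^z)^{-1/\alpha}$ is Lipschitz with constant $\kappa/\alpha$. By Proposition \ref{basic}, $Z$ is a $1$-Lipschitz function of a standard logistic variable, whose standard deviation is $\pi/\sqrt3$. Hence $\sd[\rho(V)]\le\kappa\pi/(\sqrt3\,\alpha)$ for every system. By \eqref{tri} and Theorem \ref{lowA},
\[\sqrt{VJ(T^{Y_\alpha})}\le\kappa\Big(1+\frac{\pi\sqrt{20}\,(n+1)^{1/4}}\alpha\Big)\sqrt{VJ(T^X)}.\]
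The order can fail only if the factor on the right exceeds $1$. This gives the lower bound.

For the upper bound, fix a sequence of systems from Theorem \ref{flat}(a). It does not depend on $\alpha$. Since $|\rho'(u)|\ge\kappa/\alpha$ for $\alpha\ge1$, we have $\sd[\rho(V_n)]\ge(\kappa/\alpha)\sd(V_n)$. Also $|J(T_n^X)|\sd(V_n)\to\frac12m_I\sd(V_I)>0$. By \eqref{tri}, for all $n\ge n_0$,
\[\sqrt{VJ(T_n^{Y_\alpha})}-\sqrt{VJ(T_n^X)}\ge\frac c\alpha-2\sqrt{VJ(T_n^X)}\ge\frac c\alpha-Cn^{-1/4},\]
where $n_0$, $c$ and $C$ do not depend on $\alpha$. The right side is positive once $n$ exceeds a constant multiple of $\alpha^4$.
\end{proof}

\section{Conclusion}

The counterexample of Goodarzi and Zamini extends to every pair of regular component laws that are not related by location and scale. For the weighted varextropy $VJ^w$, the only exceptions are pairs related by scale and power. For the remaining ordered pairs, with $X$ smooth and satisfying (C1) or (C2), the largest violation with $n$ components has order $\sqrt n$. When both laws satisfy (C2), it has order $\sqrt n/\log^3n$ among transitive systems. For exponential and Pareto components with a fixed ratio $\kappa<1$ of initial failure rates, the smallest system that reverses the comparison has order $\alpha^4$ components, where $\alpha\ge1$ is the Pareto shape. We have not optimized the numerical constants, and we do not know whether $R_n(X,Y)/\sqrt n$ converges.

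\end{document}
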